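# The worst case of Newton descent on the self-concordant Perceptron as the margin vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-concordant Perceptron separates $N$ unit vectors of margin $\rho$ by damped Newton descent on a fixed function. The known bound is $O(N\log(N/\rho))$ steps. This paper finds the exact leading term of the worst case, in exact arithmetic, for fixed $N\ge10$ and $\rho\to0$. It is $C_N\log(1/\rho)$, where $C_N$ is explicit, close to $\sqrt{N/2}$ with normalization and close to $\sqrt N$ without it. The lower bound holds in dimension 7. The matching upper bound holds for all instances, with an additive term that is at most exponential in $N$, and polynomial in fixed dimension.

## 1 Introduction

Linear separation is the task of solving $Ax>0$, and linear programming reduces to it. Throughout, $A$ is an $N\times M$ matrix with unit rows $A_i$ for which a solution exists. Write $K=AA^T$. The margin $\rho$ is defined by $\rho^{-2}=\min\{x^Tx: Ax\ge\mathbf 1\}$.

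The paper [1] finds $v$ with $Kv>0$ by minimizing
$$F(v)=\frac{v^TKv}{2}-\sum_{i=1}^N\log v_i .$$
Starting from $v_0=\frac1N\mathbf 1$, it repeats the damped Newton step
$$v\leftarrow v-\frac{(\nabla^2F)^{-1}\nabla F}{1+\lambda},\qquad \lambda^2=\nabla F^T(\nabla^2F)^{-1}\nabla F .$$
We call this the *plain descent*. In the *normalized descent*, which is the main version of [1], every iterate (including $v_0$) is rescaled so that $v^TKv=N$. For either descent, let $T(A)$ be the first $t$ with $Kv_t>0$.

The bound of [1] is $T(A)=O(N\log(N/\rho))$, or $\widetilde O(N^2L)$ for entries of $L$ bits. Path following needs only $O(\sqrt N\log(N/\rho))$ steps, as shown by Khachiyan and Kalantari [3] and, in this setting, by Chan-Hon-Tong [2]. It also has better guarantees than damped Newton descent on general self-concordant functions [4]. However, it changes the function during the run, which [1] was designed to avoid. We know of no earlier bound with a factor $\sqrt N$ for the descent on $F$ itself.

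This paper determines how far the bound of [1] can be lowered when the margin is small. We assume $N\ge10$ and exact arithmetic. Logarithms are natural, and $O(\cdot)$ hides absolute constants. Put
$$\gamma(m)=\frac{2N}{2m+\sqrt{2N(N^2-m^2)}},\qquad 
\gamma=\begin{cases}1/(1+\sqrt N)&\text{(plain)},\\ \min_{m\in\{0,\dots,N\}}\gamma(m)&\text{(normalized)},\end{cases}$$
and $C_N=1/\log(1+\gamma)$. In the normalized case, the choice $m=0$ and the Cauchy–Schwarz inequality give $\sqrt{N/2}\le1/\gamma\le\sqrt{N/2+1}$. Hence
$$C_N=\sqrt N+\tfrac32+O(N^{-1/2})\ \text{ (plain)},\qquad C_N=\sqrt{N/2}+\tfrac12+O(N^{-1/2})\ \text{ (normalized)}.$$

**Required common knowledge** (see [5, Section 4.1] and [4, Section 2]):

1. $F$ is self-concordant, and it has a unique minimizer $u$ [1]. Write $F^*=F(u)$.
2. A damped step decreases $F$ by at least $\lambda-\log(1+\lambda)$, and the new value of $\lambda$ is at most $2\lambda^2$. If $\lambda<1$, then $F(v)-F^*\le-\lambda-\log(1-\lambda)$.
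3. Consequently, from any $v$, a gap below $\epsilon<1/3$ is reached in $O(1+F(v)-F^*+\log\log(1/\epsilon))$ steps. Indeed, a gap above a small constant loses a constant at each step, and a smaller gap is squared up to a constant factor. This remains true with normalization, which minimizes $F$ along a ray.

**Theorem 1 (lower bound).** *Let $0<\rho\le1/8$, and consider either descent.*

*(a) There is a rational $N\times7$ matrix with unit rows and margin at least $\rho$ such that*
$$T(A)\ge C_N\log(1/\rho)-O(\sqrt N\log N).$$

*(b) Suppose that the Newton step is replaced by any move from $v$ to $w>0$ with $(w-v)^T\nabla^2F(v)(w-v)\le1$. On one such matrix, every sequence of moves needs*
$$(1-O(N^{-1/2}))\,C_N\log(1/\rho)-O(\sqrt N\log N)$$
*steps to reach $F\le F^*+1$.*

For the converse, define the *critical levels* of row $i$ as
$$\Lambda_i=\{-\log\operatorname{dist}(A_i,\operatorname{span}_{j\in S}A_j)\ :\ S\subseteq\{1,\dots,N\},\ A_i\notin\operatorname{span}_{j\in S}A_j\}.$$
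Let $\kappa$ be the least integer such that each $\Lambda_i$ is covered by $\kappa$ intervals of length 1. Only independent sets $S$ of size below $M$ matter, so
$$\kappa\le\min(2^{N-1},N^{M-1}).$$

**Theorem 2 (matching upper bound).** *For either descent and every $A$ with unit rows and margin $\rho$,*
$$T(A)\le C_N\log(1/\rho)+O\big(N^{3/2}\kappa\log N+\log\log(3/\rho)\big).$$
*The same number of steps gives $F(v)-F^*<\rho^2/(2N)$.*

So, for fixed $N$, the worst case divided by $\log(1/\rho)$ tends to exactly $C_N$. The first term dominates once $\log(1/\rho)$ is large compared with $N\kappa\log N$. Nothing better than [1] is claimed for moderate margins.

**Theorem 3 (binary size).** *Let $L\ge6$. Over separable matrices with $N$ unit rows and a common denominator below $2^L$, the worst case of either descent is $\Omega(N^{3/2}L)$ steps. It is $\Theta(N^{3/2}L)$ if $L\ge2^N\log N$.*

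Three ideas are borrowed. Theorem 1(b) is a distance argument of the kind used by Nesterov and Todd [6]. Lemma 2 adapts the classical expression of a least squares solution as an average of basic solutions (see Ben-Tal and Teboulle [7]). The picture of a trajectory that is nearly straight outside a bounded number of scales is due to Vavasis and Ye [8], for the central path. Here the iterates are not assumed to stay near any path.

## 2 Proof

### 2.1 Minimum of F and Newton step

The minimizer satisfies $(Ku)_i=1/u_i$, so $\|A^Tu\|^2=N$. By Cauchy–Schwarz, $\mathbf 1^Tu\le\sqrt N/\rho$, and therefore $(Ku)_i\ge\rho/\sqrt N$. Convexity of $-\log$ gives $F(v)-F^*\ge\frac12\|A^T(v-u)\|^2$. Hence
$$F(v)-F^*<\frac{\rho^2}{2N}\ \Longrightarrow\ Kv>0. \tag{1}$$
Appendix A shows that the order of this threshold is optimal.

At an iterate $v$, put $V=\operatorname{diag}(v)$, $G=VKV$, $q=\mathbf 1^TG\mathbf 1$ and $\alpha=1/(1+\lambda)$. The damped step leads to $V(\mathbf 1+\alpha d)$, where
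$$(I+G)d=\mathbf 1-G\mathbf 1,\qquad\lambda^2=d^T(I+G)d .$$
We mostly work with $e=\mathbf 1-d$, which satisfies
$$(I+G)e=2G\mathbf 1. \tag{2}$$
It follows that $\mathbf 1^Te\ge0$, that $\mathbf 1^TGe=2q-\mathbf 1^Te$, and that
$$\lambda^2=(\mathbf 1-G\mathbf 1)^T(\mathbf 1-e)=N+q-2\cdot\mathbf 1^Te. \tag{3}$$
The next iterate is denoted by $v^+$.

**Lemma 1.** *Along both descents, $q\le N$, $\lambda\le\sqrt{2N}$ and $\alpha\ge1/(2\sqrt N)$. Moreover, $e=VAy$ for some $y$ with $\|y\|^2\le N$, and*
$$\alpha\le1+\alpha d_i\le v_i^+/v_i\le4 .$$

*Proof.* Let $y=A^TV(\mathbf 1+d)$. By (2), $e=G(\mathbf 1+d)=VAy$. Thus $\|y\|^2=(\mathbf 1+d)^T(\mathbf 1-d)\le N$.

The damped step replaces $A^Tv$ by $(1-\alpha)A^Tv+\alpha y$. So it preserves the inequality $q\le N$, which holds initially. The bounds on $\lambda$ and $\alpha$ then follow from (3).

The step moves $A^Tv$ by at most $\alpha\lambda<1$. Hence the normalizing factor, if there is one, lies between $1$ and $\sqrt N/(\sqrt N-1)\le2$. Finally, $|d_i|\le\lambda$ gives $\alpha\le1+\alpha d_i\le2$. ∎

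We will also use the identity
$$\gamma(m)=\frac{c}{\sqrt{ck}+2-c}\qquad\text{for }k=N-m,\quad c=\frac{2N}{N+m}. \tag{4}$$

### 2.2 Slow instances

Choose an integer $n$ with $\varepsilon=2n/(n^2+1)\in[4\rho,8\rho]$. Then $\sqrt{1-\varepsilon^2}$ is rational.

Let $N=k+m$ with $k\ge5$. Take unit vectors $w_1,\dots,w_k\in\mathbb Q^4$ with $w_1+w_2=0$ and $w_3+\dots+w_k=0$. They can be formed from opposite pairs and, if $k$ is odd, the triple $(1,0,0,0)$, $\frac12(-1,1,1,1)$, $\frac12(-1,-1,-1,-1)$. Put $f_1=f_2=(1,0)$ and $f_3=\dots=f_k=(-\frac45,\frac35)$. The rows are
$$A_i=(\sqrt{1-\varepsilon^2}\,w_i,\ \varepsilon f_i,\ 0)\quad(i\le k),\qquad A_i=(0,\dots,0,1)\quad(i>k).$$
Padding rows with coordinates that cancel is also the idea of [1, Appendix C]. The vector $x=(0,0,0,0,1/\varepsilon,3/\varepsilon,1)$ satisfies $Ax=\mathbf 1$, so the margin is at least $\varepsilon/\sqrt{11}\ge\rho$.

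Consider the space of vectors that are constant on each of the groups $\{1,2\}$, $\{3,\dots,k\}$ and $\{k+1,\dots,N\}$. On this space the $w_i$ cancel. So $K$ acts on it as a block diagonal matrix, with first block $(\varepsilon^2f_i\cdot f_j)$ and second block the $m\times m$ all-ones matrix. The space is invariant, the iterates stay in it, and we may compute with this block matrix.

Let $\xi=N^2\varepsilon^2\max_{i\le k}v_i^2$, and let $q_1$ be the contribution of the first block to $q$. The first block of $G$ has norm at most $\xi/N$. By (2),
$$q_1\le\xi,\qquad\sum_{i\le k}|e_i|\le2\xi .$$

We now choose $m$ so that, whenever $\xi$ is below a small absolute constant,
$$v_i^+/v_i=(1+\gamma)(1+O(\xi))\qquad(i\le k). \tag{5}$$

*Plain descent.* Take $m=0$. Then (3) gives $\lambda^2=N+O(\xi)$. Since $v_i^+/v_i=1+(1-e_i)/(1+\lambda)$, (5) follows.

*Normalized descent.* Take $m$ minimizing $\gamma(m)$. The denominator of $\gamma(m)$ is concave, with real maximizer $N\sqrt{2/(N+2)}\in[4,\sqrt{2N}]$. Hence $m\ge1$ and $k\ge5$.

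Let $c$ be as in (4). For $j>k$ we have $(G\mathbf 1)_j=(N-q_1)/m$, so
$$e_j=\frac{2(N-q_1)}{N-q_1+m}=c+O(\xi/N).$$
By (3), $\lambda^2=2N-2mc+O(\xi)=ck+O(\xi)$. The equality $m^2v_j^2=N-q_1$ holds at every iterate, and a step multiplies $\xi$ by at most 16. Thus $v_j^+/v_j=1+O(\xi)$. For $i\le k$,
$$\frac{v_i^+}{v_i}=\frac{v_j^+}{v_j}\cdot\frac{2+\lambda-e_i}{2+\lambda-e_j}=\frac{2+\sqrt{ck}}{2+\sqrt{ck}-c}\,(1+O(\xi)).$$
By (4), this is (5).

**Proof of Theorem 1(a).** Let $c_0$ be a small absolute constant, and let $t_0$ be the first time with $\xi>c_0/\sqrt N$. Before $t_0$ we have $d_i\ge\frac12$ for $i\le k$. By Lemma 1, each step then multiplies $\xi$ by at least $1+1/(2\sqrt N)$. So $t_0$ is finite and $\sum_{t<t_0}\xi_t\le3c_0$.

All coordinates start at a common value $a\le\sqrt N$. If $c_0$ is small enough, (5) gives
$$\left|\log\frac{v_{t,i}}{a(1+\gamma)^t}\right|\le\frac1{20}\qquad(t\le t_0,\ i\le k).$$
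At all these times,
$$(Kv)_1=\varepsilon^2\big(2v_1-\tfrac45(k-2)v_3\big)\le2\varepsilon^2(v_1-1.2\,v_3)<0 .$$
Hence $T(A)>t_0$. The definition of $t_0$ gives $t_0\log(1+\gamma)\ge\log(1/\varepsilon)-O(\log N)$, as required. ∎

**Proof of Theorem 1(b).** Take $m=1$. Evaluating $F$ at $v_i=1/(N\varepsilon)$ for $i<N$ and $v_N=1$ gives $F^*\le1-(N-1)\log(1/(N\varepsilon))$. So $\sum_i\log v_i$ must increase by at least $(N-1)\log(1/\rho)-O(N\log N)$.

Write a move as $w=V(\mathbf 1+z)$ and put $h^2=z^TGz$, so that $\|z\|^2+h^2\le1$. The move increases the sum by at most $\sqrt N\|z\|$. A normalization adds at most
$$-N\log(1-h/\sqrt N)\le\sqrt N\,h+1.$$
One step therefore gains at most $\sqrt N$ without normalization, and at most $\sqrt{2N}+1$ with it. Dividing gives the claim. ∎

### 2.3 Critical levels

From now on, $A$ is arbitrary. The key to Theorem 2 is that $d_i$ is close to 1 unless $\log v_i$ is close to a critical level, whatever the other coordinates are.

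**Lemma 2.** *At every iterate, $|e_i|\le2\sqrt N\exp(-\operatorname{dist}(\log v_i,\Lambda_i))$.*

*Proof.* Let $b_j=v_jA_j$ and $x=A^Tv$. Then $G$ is the Gram matrix of the $b_j$, and $(G\mathbf 1)_j=b_j\cdot x$. For $S\not\ni i$, let $r_S$ be the component of $b_i$ orthogonal to all $b_j$ with $j\in S$. Write $G_S$ for the principal submatrix on $S$, with $\det G_\emptyset=1$.

Apply Cramer's rule to (2), and expand both determinants by multilinearity in the columns of $I+G$. This gives
$$\frac{e_i}{2}=\frac{\sum_{S\not\ni i}\det(G_S)\;r_S\cdot x}{\sum_{S\not\ni i}\det(G_S)\,(1+\|r_S\|^2)} .$$
Indeed, the denominator is the sum of all principal minors of $G$, and $\det G_{S\cup\{i\}}=\det(G_S)\|r_S\|^2$. The term $S$ of the numerator is the determinant of $G_{S\cup\{i\}}$ with column $i$ replaced by $(b_j\cdot x)_j$. Row operations replace $b_i$ by $r_S$ in row $i$, which leaves only the diagonal entry $r_S\cdot x$ in that row.

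Since $\|x\|\le\sqrt N$, we obtain
$$|e_i|\le2\sqrt N\max_S\frac{\|r_S\|}{1+\|r_S\|^2}.$$
If $r_S\ne0$, then $\log\|r_S\|=\log v_i-\ell$ for some $\ell\in\Lambda_i$. It remains to use $r/(1+r^2)\le\exp(-|\log r|)$. ∎

Let $W_i$ be the set of reals at distance at most $R=\log(40N)$ from $\Lambda_i$. It consists of at most $\kappa$ disjoint closed intervals, of total length at most $(2R+1)\kappa$. At each iterate, define
$$Z=\{i:\log v_i\in W_i\},\qquad U=\{1,\dots,N\}\setminus Z,\qquad E=\sum_{i\in U}|e_i|.$$
For $i\in U$, Lemma 2 gives
$$|e_i|\le\frac{\exp(-\operatorname{dist}(\log v_i,W_i))}{20\sqrt N}\le\frac1{40}. \tag{6}$$

**Lemma 3.** *Over any initial segment of either descent,*
$$\sum_tE_t\le N\kappa,\qquad\sum_t\sum_{i\in Z_t}\log\frac{v_{t+1,i}}{v_{t,i}}\le(2R+3)N\kappa .$$

*Proof.* Fix $i$ and follow $\log v_i$. Suppose first that its distance to $\Lambda_i$ exceeds $\log(4\sqrt N)$. Then $|e_i|\le\frac12$, and by Lemma 1 it increases by at least $\sigma=1/(5\sqrt N)$. Otherwise it decreases by at most $\log(2\sqrt N)$. As $\log(8N)\le R$, a decreasing step stays within one interval of $W_i$.

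So the intervals of $W_i$ and the gaps around them are visited in increasing order, each in at most one uninterrupted stay. Inside a gap, successive positions are at least $\sigma$ apart.

Charge each position in a gap to the nearest of the at most $2\kappa$ endpoints of $W_i$. By (6), the values $|e_i|$ charged to one endpoint sum to at most
$$\frac{1}{20\sqrt N}\sum_{j\ge0}\exp(-j\sigma)\le\frac{1+5\sqrt N}{20\sqrt N}\le\frac12 .$$
Summing over endpoints and over $i$ proves the first bound.

During a stay in one interval of $W_i$, the increments of $\log v_i$ telescope. Including the exit step, they total at most the length of the interval plus $\log4$. This proves the second bound. ∎

### 2.4 Linearization of one step

The coordinates in $Z$ may behave in a complicated way. We show that any departure from the regime of Section 2.2 is paid for by the bounded sums of Lemma 3.

Fix a step with $\lambda\ge\frac12$, and let $m=|Z|$ and $k=|U|$. Put $\theta=1$ for the plain descent and $\theta=m/N$ for the normalized descent. Define
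$$c=\frac2{1+\theta}\in[1,2],\qquad z=\mathbf 1-\frac ec,\qquad s=\frac{c}{\lambda+2-c},$$
$$\nu^2=z^TGz+\sum_{i\in Z}z_i^2,\qquad\eta=\sum_{i\in U}(1-z_i^2).$$
By (6), $|\eta|\le3E$ and $\eta\le k/(20c)$.

Since $\mathbf 1+\alpha d=\alpha(\lambda+2-c)(\mathbf 1+sz)$, we can write
$$v^+=g\,V(\mathbf 1+sz).$$
Here $g=1$ for the plain descent. Otherwise $g$ is the factor that normalizes $V(\mathbf 1+sz)$.

By (2), $(I+G)z=\mathbf 1-\theta G\mathbf 1$. Multiplying by $z^T$ gives
$$\nu^2+\sum_{i\in U}z_i^2=\mathbf 1^Tz-\theta\,\mathbf 1^TGz. \tag{7}$$

**Lemma 4.** *We have $\lambda^2=ck+c^2(\nu^2-\eta)$ and $s\le1/(1+\nu)$.*

*Proof.* For the plain descent, $c=1$, $z=d$ and $s=\alpha$. Both claims then follow from $\lambda^2=\nu^2+\sum_Ud_i^2$.

For the normalized descent, (3) gives $\mathbf 1^Te=N-\lambda^2/2$, and so $\mathbf 1^TGe=N+\lambda^2/2$. As $N-N/c=k/2$,
$$\mathbf 1^Tz=\frac k2+\frac{\lambda^2}{2c},\qquad\mathbf 1^TGz=\frac k2-\frac{\lambda^2}{2c}. \tag{8}$$
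Then (7) reads $\nu^2+k-\eta=k-k/c+\lambda^2/c^2$, which is the first claim.

It implies $(\lambda/c)^2-\nu^2\ge0.95\,k/c$. Using $\lambda\le\sqrt{2N}$ and $N\ge10$, we get
$$\frac\lambda c-\nu\ge\frac{0.95\,k}{2\lambda}\ge0.95\,(1-\theta)\sqrt{N/8}\ge1-\theta .$$
Hence $1/s=\lambda/c+\theta\ge1+\nu$. ∎

**Lemma 5.** *Over any initial segment of steps with $\lambda\ge\frac12$,*
$$\sum_t(s_t\nu_t^2+E_t)=O(N\kappa\log N).$$

*Proof.* For one step, consider the partial objective
$$F_Z(w)=\frac\theta2\,w^TKw-\sum_{i\in Z}\log w_i .$$
From $v$ to $V(\mathbf 1+sz)$, it changes by
$$s\Big(\theta\,\mathbf 1^TGz-\sum_Zz_i\Big)+\frac{\theta s^2}2z^TGz+\sum_Z\big(sz_i-\log(1+sz_i)\big).$$
By (7), the first bracket equals $-\nu^2+\sum_Uz_i(1-z_i)$, which is at most $-\nu^2+E$.

For the other terms, use $r-\log(1+r)\le r^2/(2(1-|r|))$ for $|r|<1$. By Lemma 4, they total at most
$$\frac{s^2\nu^2}{2(1-s\nu)}\le\frac{s\nu^2}2 .$$

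In the normalized descent we have $\theta N=|Z|$, so normalization minimizes $F_Z$ along a ray. In both descents, therefore,
$$\frac{s\nu^2}2\le E+F_Z(v)-F_Z(v^+)=E+\frac\theta2(q-q^+)+\sum_Z\log\frac{v_i^+}{v_i}.$$
Now sum over the steps. The middle terms vanish in the normalized descent, and telescope to at most $N/2$ in the plain one. Lemma 3 bounds the rest. ∎

**Lemma 6.** *We have $g(1+s)\ge(1+\gamma)\exp(-O(s\nu^2+E))$.*

*Proof.* In the normalized descent, (8) and Lemma 4 give $\mathbf 1^TGz=-c(\nu^2-\eta)/2$. As $s\le1\le c$,
$$g^{-2}=1+\frac{2s\,\mathbf 1^TGz+s^2z^TGz}{N}\le1+\frac{sc\,\eta}{N}\le1+E .$$
In the plain descent, $g=1$.

Next, let $\bar s=c/(\sqrt{ck}+2-c)$. It equals $1/(1+\sqrt k)$ in the plain case and $\gamma(m)$ in the normalized case. So $\bar s\ge\gamma$. If $s<\gamma$, then $\lambda>\sqrt{ck}$ and
$$\frac1s-\frac1\gamma\le\frac1s-\frac1{\bar s}=\frac{\lambda-\sqrt{ck}}c\le\frac{\lambda^2-ck}{c\lambda}\le4(\nu^2+3E).$$
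Thus $\gamma-s\le4s\nu^2+12E$. This inequality is trivial if $s\ge\gamma$, and the lemma follows. ∎

### 2.5 Complexity

We measure progress by
$$\Phi=\sum_i\frac{u_i}{v_i}.$$
Let $p_i=u_i/(v_i\Phi)$, which is a probability vector. By Lemma 1,
$$|p^Te|=\frac{|u^TAy|}{\Phi}\le\frac N\Phi .$$
Let $t^*$ be the first time with $\Phi\le12N/\gamma$. Before $t^*$ we have $\lambda\ge\|d\|\ge p^Td\ge\frac12$, so Section 2.4 applies.

Put $\beta=1/(\lambda+2)$, so that $\beta\le\min(s,\frac12)$. We have
$$1+sz_i=(1+s)(1-\beta e_i),\qquad1-\beta e_i=\beta(1+\lambda+d_i)\ge\beta .$$
Using $\frac1{1-r}=1+r+\frac{r^2}{1-r}$, we obtain
$$g(1+s)\frac{\Phi^+}{\Phi}=\sum_i\frac{p_i}{1-\beta e_i}\le1+\beta\sum_ip_i(e_i+e_i^2).$$

For $i\in Z$, we have $e_i^2\le2ce_i+(e_i-c)^2\le2ce_i+4\nu^2$. For $i\in U$, (6) gives $e_i^2\le2ce_i+5|e_i|$. Therefore
$$\sum_ip_i(e_i+e_i^2)\le\frac{5N}\Phi+4\nu^2+5E .$$
With Lemmas 5 and 6, this yields
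$$\Phi_{t+1}\le\exp(\delta_t)\,\frac{\Phi_t+3N}{1+\gamma}\qquad(t<t^*), \tag{9}$$
where $\delta_t\ge0$ and $\sum_{t<t^*}\delta_t\le\Delta=O(N\kappa\log N)$.

In both descents $v_0\ge\frac1N\mathbf 1$, so $\Phi_0\le N^{3/2}/\rho$. Let $t_1=\lceil C_N\log(1/\rho)\rceil$. If $t^*>t_1$, unrolling (9) gives
$$\Phi_{t_1}\le\exp(\Delta)\,(N^{3/2}+3N/\gamma).$$
For $t_1\le t<t^*$, (9) also gives $\log\Phi_{t+1}\le\log\Phi_t+\delta_t-\gamma/4$, because $3N/\Phi_t\le\gamma/4$ and $\log(1+\gamma)\ge\gamma/2$. Since $\log\Phi_t>0$ before $t^*$,
$$t^*\le t_1+O\big((\Delta+\log N)/\gamma\big)=C_N\log(1/\rho)+O(N^{3/2}\kappa\log N).$$

At time $t^*$,
$$F(v)-F^*=\frac{q-N}2+\sum_i\log\frac{u_i}{v_i}\le N\log\Phi=O(N\log N).$$
By item 3 of the common knowledge, $O(N\log N+\log\log(3/\rho))$ further steps reach the threshold (1). This proves Theorem 2. ∎

## 3 Arithmetic considerations

This section expresses the step count in terms of the binary size of the input, and proves Theorem 3.

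**Upper bound.** The shortest $x$ with $Ax\ge\mathbf 1$ lies in the span of an independent set $S$ of tight rows. Hence $\rho^{-2}=\mathbf 1^TK_S^{-1}\mathbf 1$.

The adjugate of $K_S$ is positive semidefinite, and its diagonal is at most 1 by Hadamard's inequality. So all its entries are at most 1 in absolute value. The common denominator gives $\det K_S\ge2^{-2NL}$. Thus $1/\rho\le N2^{NL}$, and Theorem 2 yields
$$T(A)=O\big(N^{3/2}(L+\kappa\log N)\big).$$
This is $O(N^{3/2}L)$ when $L\ge2^N\log N$.

**Lower bound.** Put
$$n=2^{\lfloor L/2\rfloor-1},\quad a=\frac{2n}{n^2+1},\quad b=\frac{n^2-1}{n^2+1},\quad h=\lfloor N/3\rfloor,\quad r=N-2h .$$
Then $a^2+b^2=1$ and $\log(b/a)=\Omega(L)$. In dimension $r+2$, take the constraints
$$x_1>0,\qquad ax_{j+1}-bx_j>0\quad(1\le j\le r+1).$$
Use $h$ copies of the first constraint and $h$ copies of the last. This gives a feasible system with $N$ unit rows.

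Let $\omega_0,\dots,\omega_{r+1}$ be the total weights that $v$ gives to the distinct constraints. If $Kv>0$, then $x=A^Tv$ satisfies the system, so $x>0$. Since $x_1=\omega_0-b\omega_1$ and $x_j=a\omega_{j-1}-b\omega_j$ for $2\le j\le r+1$,
$$\omega_0/\omega_{r+1}>b\,(b/a)^r=\exp(\Omega(NL)).$$

This ratio starts at 1, and normalization does not change it. By symmetry, identical rows keep equal weights. Hence $|\alpha d_i|\le1/\sqrt h$ on the repeated rows. One step therefore multiplies the ratio by at most
$$\frac{\sqrt h+1}{\sqrt h-1}=\exp(O(N^{-1/2})).$$
So $\Omega(N^{3/2}L)$ steps are needed. ∎

This lower bound also holds with shorter Newton steps and arbitrary rescalings, such as the approximate ones of [1, Section 3].

## 4 Conclusion

For fixed $N\ge10$ and vanishing margin, the factor $N$ in the step count of [1] can be replaced by $C_N$, and by nothing smaller. The algorithm does not need to be changed. In this regime, normalization saves a factor that tends to $\sqrt2$. No other choice of steps in the unit Hessian ellipsoid improves the worst-case rate of minimizing $F$ by more than a factor $1+O(N^{-1/2})$.

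The proof gives an additive term that is polynomial in fixed dimension and at most exponential in general. We do not know whether a polynomial in $N$ suffices in all dimensions.

## Appendix A: The separation threshold

Theorem 1 of [1], as printed, states that a normalized $v$ separates as soon as $F(v)-F^*\le1/(2\sqrt N/\rho+2)$. The following example shows that the correct order is $\rho^2/N$, as in (1). The step count of [1] is not affected, because the threshold enters it only through a double logarithm.

Let $0<\varepsilon\le1/5$, with $\sqrt{1-\varepsilon^2}$ rational. Take the two rows $(\varepsilon,0,\pm\sqrt{1-\varepsilon^2})$ and $N-2$ copies of $(-\frac45,\frac35,0)$. Averaging the first two rows gives $\rho\le\varepsilon$. The vector $(1,3,0)/\varepsilon$ gives $\varepsilon^2\le10\rho^2$.

By symmetry, $u_1=u_2=a$. Let $B$ be the total weight of the other rows. The first coordinate of $A^Tu$ is $2\varepsilon a-\frac45B$. It is positive, so $B<\frac52\varepsilon a$. Then
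$$\sqrt N=\|A^Tu\|\le2\varepsilon a+B\le5\varepsilon a,$$
and in particular $a\ge\sqrt N$.

Let $h=1/(2a(1-\varepsilon^2))$. Obtain $v$ from $u$ by replacing its first two coordinates with $a+h$ and $a-h$. Then
$$(Kv)_2=\frac1a-2h(1-\varepsilon^2)=0,$$
while
$$F(v)-F^*=2h^2(1-\varepsilon^2)-\log\Big(1-\frac{h^2}{a^2}\Big)\le\frac1{a^2}\le\frac{250\rho^2}N .$$
Normalizing $v$ keeps $(Kv)_2=0$ and does not increase $F$. So no threshold of $250\rho^2/N$ or more guarantees separation, and the printed one fails for small $\varepsilon$.
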